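# A Lévy–Khintchine Classification of the Infinite-Width Limits of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two theories describe feature learning in deep networks of large width $m$: mean-field theory, for initial weights of size $1/m$, and the Tensor Program, for initial weights of size $1/\sqrt m$. They use the same updates and differ only in the law of the initial weights. We classify the limits that i.i.d. initial weights of any law can produce under these updates.

If the row sums of the initial matrices do not explode, they converge along a subsequence to infinitely divisible laws. We prove that any fixed number of SGD steps then has an infinite-width limit, which depends only on the Lévy–Khintchine triples of these laws. This holds for plain SGD under a moment condition, and for clipped SGD without one. The drift gives the mean-field limit, the Gaussian part gives the maximal update parameterization μP, and the jumps give limits on random trees. Under the moment condition, one explicit formula covers all mixtures.

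We then show that, for saturating activations, the features have full rank at every layer and every step if and only if no layer is a pure drift. Finally, a network pruned at random to $k$ connections per neuron has the μP limit as soon as $k\to\infty$. Up to a factor $m^{o(1)}$, it matches the dense network within the latter's own fluctuations once $k\ge\sqrt m$, and this threshold is sharp.

## 1 Introduction

The behavior of a wide deep network depends sharply on the initialization of its intermediate layers. With i.i.d. entries of size $1/m$, the neurons of a deep layer become copies of one another (Araújo et al., 2019; Nguyen and Pham, 2020). With centered entries of size $1/\sqrt m$ and the same updates, one obtains μP, in which every layer learns features (Yang and Hu, 2021).

Hajjar, Chizat and Giraud (2021) studied the two regimes side by side, calling the first one *integrable parameterizations* (IPs). They showed that centered deep IPs stay at a stationary point, that non-centered ones collapse, and that one large gradient step yields μP with its initial matrices deleted. They asked what effect the presence of these matrices has on learning. They also suggested that the full rank of the matrices is what protects μP from rank collapse.

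This raises three questions. Which other limits can i.i.d. weights produce? Which properties of an initial matrix survive at infinite width? Which of them prevent collapse?

For sums of i.i.d. scalars, the first question has a classical answer: the law of large numbers and the central limit theorem are two of the three terms of the Lévy–Khintchine formula. We show that training has the same structure. The difficulty is that backpropagation reuses each matrix and its transpose, so the vectors being multiplied depend on the matrix.

### 1.1 Contributions

- We show in Theorem 3.1 that the limit of training is determined by one Lévy–Khintchine triple per layer, and we compute it. This follows from a master theorem (Theorem 3.2) for Tensor Programs whose matrices have i.i.d. entries of any law and may be correlated entrywise.

- We prove in Theorem 4.1 that pure drifts are the only initializations under which features lose rank. For instance, $0.01$ non-zero initial weights per neuron on average keep all feature kernels positive definite at every step, with constant learning rates.

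- We give a comparison bound at finite width (Theorem 3.3). We deduce in Theorem 5.1 that about $m^{3/2}$ trained weights per layer reproduce a dense μP network with $m^2$ weights.

### 1.2 Related Work

The Gaussian master theorem is due to Yang (2020). Golikov and Yang (2022) extend it to centered entries whose $p$-th moments are $O(m^{-p/2})$. Universality results for message passing and first-order methods include Bayati et al. (2015), Chen and Lam (2021), Han (2024), Lovig et al. (2025), and Dwivedi and Kim (2026). Hachem (2023) treats sparse matrices of diverging degree. In all these works the limit is driven by Gaussian variables.

Non-Gaussian limits of networks go back to Neal (1996). They are known at initialization for stable weights (Favaro et al., 2020; Jung et al., 2021) and for weights with shared random variances (Lee et al., 2022). Favaro et al. (2022) study the training of shallow stable networks in a kernel regime. For spectra, Jung (2018) gives a Lévy–Khintchine classification of symmetric random matrices, which is the linear analogue of our result. We know of no published master theorem that treats Gaussian and jump parts together in the presence of transposes.

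Chen et al. (2025) prove linear independence of the features for Gaussian μP, under different conditions on the activation and the inputs. The scaling we use for pruned networks follows the principle proposed and tested by Dey et al. (2024). Random pruning is analyzed in the kernel regime by Golubeva et al. (2021) and Yang and Wang (2023).

**Origin of the techniques.** We replace the matrices by sparse ones, whose graph is locally a tree. Comparing dense and sparse models by Lindeberg's method appears in Korada and Montanari (2011), building on Chatterjee (2006). Golikov and Yang (2022) use the fact that the gradient of a program is again a program. Describing a subtree by its response to an external field is the dynamic cavity method (see Kanoria and Montanari, 2011).

### 1.3 Organisation of the Paper and Notations

Section 2 defines the model, Section 3 states the classification, and Sections 4 and 5 treat collapse and pruning. All proofs are in the Appendix.

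We write $\odot$ for the entrywise product and $J$ for the $m\times m$ matrix of ones. A function is *polynomially smooth* if it is $C^\infty$ and if it and each of its derivatives are bounded by polynomials. The depth, the data and the number of steps $T$ are fixed as $m\to\infty$.

## 2 General Setting

### 2.1 Network and Data

**Data.** The training samples are $(\xi_t,y_t)_{t<T}$. A finite set $\Xi\subset\mathbb R^d$ contains the training and test inputs. A first-layer bias can be included by appending a constant to the inputs.

**Forward and backward passes.** The network has $L\ge2$ hidden layers of width $m$. At step $t$, on input $\xi$,

$$h^1_t=W^1(t)\xi,\qquad x^l_t=\sigma(h^l_t),\qquad h^l_t=W^l(t)x^{l-1}_t,\qquad f_t(\xi)=\tfrac1m\,a(t)^\top x^L_t,$$

$$q^L_t=a(t),\qquad \delta^l_t=\sigma'(h^l_t)\odot q^l_t,\qquad q^{l-1}_t=W^l(t)^\top\delta^l_t .$$

The layers $2\le l\le L$ are called *intermediate*.

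**Updates.** Let $\ell$ be the loss and $\chi_t=\partial_2\ell(y_t,f_t(\xi_t))$. With all vectors evaluated at $\xi_t$, the increments at step $t$ are

$$\Delta W^1=-\eta\chi_t\,\delta^1_t\xi_t^\top,\qquad \Delta W^l=-\frac{\eta\chi_t}{m}\,\delta^l_t(x^{l-1}_t)^\top,\qquad \Delta a=-\eta\chi_t\,x^L_t. \tag{2.1}$$

These are the SGD updates of the effective weights in both μP and the Naive-IP of Hajjar et al. (2021). *Clipped SGD* uses $\delta^l_t=c(\sigma'(h^l_t)\odot q^l_t)$ instead, for a fixed bounded continuous function $c$ applied entrywise.

**Assumption 1 (Smoothness).** The functions $\sigma$ and $\partial_2\ell(y,\cdot)$ are polynomially smooth.

### 2.2 Initializations and Their Triples

The entries of $W^1(0)$ and $a(0)$ are standard Gaussian. Each intermediate matrix $W^l(0)$ has i.i.d. entries, whose law is arbitrary and may depend on $l$ and $m$. The layers are independent.

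**Definition 2.1 (Triple of a layer).** Layer $l$ has triple $(b_l,V_l,\nu_l)$ if $\sum_jW^l_{1j}(0)$ converges in law to the distribution with characteristic function

$$\theta\mapsto\exp\Big(ib_l\theta-\tfrac12V_l\theta^2+\int(e^{i\theta w}-1-i\theta w)\,\nu_l(dw)\Big).$$

When the limit has no mean, the term $i\theta w$ is kept only for $|w|\le1$. The layer is a *pure drift* if $V_l=0$ and $\nu_l=0$.

By Khintchine's theorem, every limit of row sums has this form, and every triple occurs. Hence **any initialization with tight row sums has triples along a subsequence**.

**Examples.** Let $Z$ be standard Gaussian, and let $M$ be an independent Bernoulli variable of parameter $k/m$.

| Initialization | Entries | $(b,V,\nu)$ |
|---|---|---|
| Naive-IP | $Z/m$ | $(0,0,0)$ |
| Non-centered IP | $(Z+u)/m$ | $(u,0,0)$ |
| μP | $Z/\sqrt m$ | $(0,1,0)$ |
| Sparse, $k$ fixed | $MZ/\sqrt k$ | $(0,0,k\,\mathcal N(0,1/k))$ |
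| Sparse, $k\to\infty$ | $MZ/\sqrt k$ | $(0,1,0)$ |
| Cauchy IP | $\text{Cauchy}/m$ | $(0,0,dw/\pi w^2)$ |

Adding independent matrices adds their triples. All these examples except the last satisfy the following assumption.

**Assumption 2 (Moments).** The sequences $m|\mathbb EW^l_{11}(0)|$ and $m\,\mathbb E|W^l_{11}(0)|^p$ are bounded, for every $p\ge2$ and every intermediate $l$.

## 3 The Limit of Training Depends Only on the Triples

### 3.1 Classification for Neural Networks

**Theorem 3.1 (Classification).** *Suppose that every intermediate layer has a triple.*

*(i) Under Assumptions 1 and 2, the outputs $f_t(\xi)$ converge in $L^2$ to constants. So does the average over the neurons of a layer of any polynomially smooth function of their forward and backward variables. The limits are given by (3.1) and (3.2) below.*

*(ii) Drop both assumptions. Suppose that $\sigma$ is bounded and $C^1$, that $\partial_2\ell(y,\cdot)$ is continuous, and that SGD is clipped. Then the outputs, and the averages of bounded continuous functions, converge in probability to constants.*

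*In both cases the limits depend on the intermediate initializations only through their triples.*

To describe the limit, index the passes by $\tau=(t,\xi)$, and abbreviate $(s,\xi_s)$ to $s$. A neuron of layer $l$ is a random solution of

$$\begin{aligned}h_\tau&=u_\tau+P^l_\tau(\delta)-\eta\sum_{s<t}\chi_s\,\mathbb E[x^{l-1}_sx^{l-1}_\tau]\,\delta_s,&\qquad x_\tau&=\sigma(h_\tau),\\ q_\tau&=v_\tau+Q^l_\tau(x)-\eta\sum_{s<t}\chi_s\,\mathbb E[\delta^{l+1}_s\delta^{l+1}_\tau]\,x_s,&\qquad \delta_\tau&=\sigma'(h_\tau)q_\tau,\end{aligned}\tag{3.1}$$

with $u=v=0$. Here $P^l$ and $Q^l$ are independent random functions. The output is $f_t(\xi)=\mathbb E[q^L_\tau x^L_\tau]$. The two end layers are special:

- For $l=1$, the first expectation is replaced by $\xi_s^\top\xi$, and $P^1_\tau=U^\top\xi$ with $U\sim\mathcal N(0,I_d)$.
- For $l=L$, the second expectation is replaced by $1$, and $Q^L_\tau=a\sim\mathcal N(0,1)$.

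The external fields $u$ and $v$ serve to define *response functions*. Let $X^l(v)$ be the vector $x$ obtained with fields $(0,v)$, and let $Y^l(u)$ be the vector $\delta$ obtained with fields $(u,0)$. For $2\le l\le L$, writing $X=X^{l-1}$,

$$P^l_\tau(\delta)=\underbrace{b_l\,\mathbb EX_\tau(0)}_{\text{drift}}+\underbrace{\sqrt{V_l}\,G_\tau+V_l\,\mathbb E[\nabla X_\tau(0)]\cdot\delta}_{\text{Gaussian part}}+\underbrace{{\sum_j}'\,w_j\,X_{j,\tau}(w_j\delta)}_{\text{jumps}}. \tag{3.2}$$

The vector $G$ is centered Gaussian with covariance $\mathbb E[X(0)X(0)^\top]$. The $w_j$ are the points of a Poisson process of intensity $\nu_l$, and the $X_j$ are copies of $X$. All of these are independent. The prime means that the sum is compensated so as to be centered at $\delta=0$, as in (3.4) below. The function $Q^{l-1}(x)$ is given by the same formula, with $Y^l$ in place of $X^{l-1}$ and $x$ in place of $\delta$.

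Each quantity depends only on those computed before it, so the equations are solved step by step.

**Remark 3.1.**

1. The drift term is the mean-field rule. The next two terms are the rules `ZHat` and `ZDot` of the Tensor Program. The correction `ZDot` is the second-order Taylor coefficient of the jump $w\mapsto wX(w\delta)$, so it is an Itô correction.

2. Jumps produce new limits. The fourth cumulant of $h^l_0(\xi)$ is $\mathbb E[x^{l-1}_0(\xi)^4]\int w^4d\nu_l$. It vanishes for μP and for every mean-field limit with i.i.d. weights.

3. The proof is unchanged for mini-batches, momentum, tied weights, or the deletion of the initial matrices after the first step.

### 3.2 A Master Theorem for Arbitrary I.I.D. Matrices

A *system* of width $m$ consists of marks $z_1,\dots,z_m\in\mathbb R^{d_0}$ and $m\times m$ matrices $A^1,\dots,A^n$ with zero diagonal. A *program* $(\phi_1,\dots,\phi_n,\psi)$ computes

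$$x^r_i=\phi_r(z_i,h^1_i,\dots,h^{r-1}_i),\qquad h^r=A^rx^r,\qquad F=\frac1m\sum_{i=1}^m\psi(z_i,h^1_i,\dots,h^n_i). \tag{3.3}$$

A *random system with laws $(\rho_m,\mu_m)$* has i.i.d. marks of law $\rho_m$. Independently of them, the edge variables

$$\omega_{ij}=(A^1_{ij},\dots,A^n_{ij};\,A^1_{ji},\dots,A^n_{ji}),\qquad i<j,$$

are i.i.d. of law $\mu_m$. We write $\omega=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^n$ and require $\mu_m$ to be invariant under the exchange of $\alpha$ and $\beta$.

The matrices may thus be equal, transposed, or otherwise correlated entrywise. Diagonal entries are stored in the marks, and averages over neurons are products with $J/m$.

**Assumption 3 (Moments of a system).** There are constants $C_p$, independent of $m$, such that $m|\mathbb E\omega|\le C_1$, and such that $\mathbb E|z|^p\le C_p$ and $m\,\mathbb E|\omega|^p\le C_p$ for all $p\ge2$.

**Definition 3.1 (Limit of a program).** Let $\lambda$ be an infinitely divisible law on $\mathbb R^{2n}$ with mean $b$, Gaussian covariance $V$ and Lévy measure $\nu$. Let $z$ have law $\rho$, and assume that $\lambda$ and $\rho$ have all moments. Define random functions $X,H:\mathbb R^n\to\mathbb R^n$ by

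$$\begin{aligned}H^r(y)={}&b_r\,\mathbb EX^r(0)+G^r+\sum_{s<r}V_{r,n+s}\,\mathbb E[\partial_sX^r(0)]\,y^s\\&+\int\alpha^r\bar X^r(0)\,d\widetilde N+\int\alpha^r\big(\bar X^r(\beta\odot y)-\bar X^r(0)\big)\,dN,\end{aligned}\tag{3.4}$$

$$X^r(u)=\phi_r\Big(z,\ \big(u^s+H^s(X(u))\big)_{s<r}\Big). \tag{3.5}$$

Here $N(d\omega,d\bar X)$ is a Poisson measure of intensity $\nu\otimes\mathrm{Law}(X)$, and $\widetilde N$ is its compensated version. The vector $G$ is centered Gaussian with $\mathbb EG^rG^s=V_{rs}\,\mathbb EX^r(0)X^s(0)$. The variables $z$, $G$ and $N$ are independent.

The definition is recursive. The functions $X^r$ and $H^r$ depend only on the first $r-1$ coordinates of their argument. The law of $X^{\le r}$ determines that of $H^{\le r}$, which determines that of $X^{\le r+1}$. Proposition D.1 shows that all terms are finite.

**Theorem 3.2 (Master theorem).** *Suppose that $\rho_m\to\rho$ and $\mu_m^{*m}\to\lambda$ weakly, where $*$ denotes convolution.*

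*(i) If the program is polynomially smooth and Assumption 3 holds, then $F\to\mathbb E\,\psi\big(z,H(X(0))\big)$ in $L^2$.*

*(ii) Suppose instead that the $\phi_r$ are continuous and that $|\phi_r(z,\cdot)|\le\Phi(z)$, with $\Phi^2$ uniformly integrable under $(\rho_m)$. Then the empirical law of $(z_i,h^1_i,\dots,h^n_i)$ converges weakly, in probability. The limit is deterministic and depends only on the program, $\rho$ and $\lambda$.*

The proof rests on a comparison at finite width. Let $\mathcal G$ be the set of $C^4$ functions on $\mathbb R^{2n}$ whose derivatives of orders $0$ to $4$ are bounded by $1$. Let $\mathcal W_1$ be the Wasserstein distance, and set

$$D_m(\mu,\mu')=m\sup_{g\in\mathcal G}\Big|\int g\,d\mu-\int g\,d\mu'\Big|.$$

**Theorem 3.3 (Finite-width comparison).** *Run a polynomially smooth program on two random systems of width $m$, with laws $(\rho,\mu)$ and $(\rho',\mu')$ satisfying Assumption 3. For every $\varepsilon>0$,*

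$$\operatorname{Var}F\le Cm^{-1+\varepsilon},\qquad|\mathbb EF-\mathbb EF'|\le Cm^{\varepsilon}\Big(D_m(\mu,\mu')+\mathcal W_1(\rho,\rho')+\frac1m\Big),$$

*where $C$ depends only on $\varepsilon$, the program and the constants $C_p$.*

The idea behind Theorem 3.2 is as follows. Every admissible $\mu_m$ is within a negative power of $m$, for the distance $D_m$, of a law whose graph has average degree of order $m^{c}$, with $c$ as small as we like. This degree is large enough for Theorem 3.3 to make the replacement harmless. It is also small enough for the neighborhood explored by the program to be a tree. On a tree, (3.4) and (3.5) hold exactly, and it remains to show that their solution is continuous in $\lambda$.

## 4 Only Pure Drifts Collapse

We now identify the property of the initial matrices that keeps neurons diverse. Let $\Gamma^l_t=(\mathbb E[x^l_t(\xi)x^l_t(\xi')])_{\xi,\xi'\in\Xi}$ be the limiting feature kernel of layer $l$. The tangent kernel of an intermediate layer $l$ is the entrywise product of $\Gamma^{l-1}_t$ with $(\mathbb E[\delta^l_t(\xi)\delta^l_t(\xi')])_{\xi,\xi'}$.

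**Assumption 4 (Saturating activation).** One has $\sigma'>0$. As $z\to\pm\infty$, $\sigma(z)\to\pm1$ and $\sigma'(z)\to0$.

**Theorem 4.1 (Collapse dichotomy).** *In the setting of Theorem 3.1(i), let Assumption 4 hold. Suppose that $\Xi$ has at least two elements and that no two of them are linearly dependent. For any learning rate and any training sequence, the following are equivalent:*

*(a) no intermediate layer is a pure drift;*

*(b) $\Gamma^l_t$ is positive definite for every $1\le l\le L$ and every $t$.*

*When they hold, the tangent kernel of every intermediate layer is positive definite at every step. On the other hand, if layers $l$ and $l+1$ are both pure drifts, then $\Gamma^l_t$ has rank at most one at every step.*

**Remark 4.1.**

1. The last statement contains the collapse found by Nguyen and Pham (2020) and Hajjar et al. (2021).

2. The sparse initialization with fixed $k$ is i.i.d. and centered. It is also integrable in the literal sense, since $\sum_j\mathbb E|W^l_{ij}(0)|$ is bounded. Yet it satisfies (a) for every $k>0$, so the network can only be stationary when all residuals vanish.

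3. That initial matrix has rank at most about $km$. Full rank is therefore not needed to prevent collapse.

The proof exhibits, in each layer, rare neurons whose activations are close to a prescribed sign pattern during the whole of training. A Gaussian part produces them through a large Gaussian value, and a jump part through a large number of jumps.

## 5 About $\sqrt m$ Weights per Neuron Reproduce μP

Since Theorem 3.2 allows correlated matrices, it also covers networks in which the absent weights are never trained. For $1\le k\le m$, let $M^l$ be independent masks with i.i.d. Bernoulli$(k/m)$ entries, and let $Z^l$ be standard Gaussian matrices. The *pruned network* has intermediate layers

$$W^l(0)=\frac{M^l\odot Z^l}{\sqrt k},\qquad\Delta W^l=-\frac{\eta\chi_t}{k}\,M^l\odot\big(\delta^l_t(x^{l-1}_t)^\top\big).$$

Denote its output by $f^{m,k}_t$. The case $k=m$ is the dense μP network.

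**Theorem 5.1 (Pruning threshold).** *Let Assumption 1 hold.*

*(i) If $k\to\infty$ with $m$, however slowly, then $f^{m,k}_t(\xi)$ converges in $L^2$ to the μP limit.*

*(ii) For every $\varepsilon>0$ there is $C$ such that, for all $1\le k\le m$ and any coupling of the two networks,*

$$\big\|f^{m,k}_t(\xi)-f^{m,m}_t(\xi)\big\|_{L^2}\le Cm^\varepsilon\Big(\frac1k+\frac1{\sqrt m}\Big).$$

*(iii) Neither term can be improved. Take $L=2$, $d=1$, $\sigma(z)=z$, $\ell(y,f)=-f$ and $\xi=\xi_0=1$. Then*

$$\mathbb Ef^{m,k}_1(\xi)=3\eta+\frac{\eta^3}{k},\qquad\operatorname{Var}f^{m,k}_0(\xi)=\frac1m.$$

Thus pruning to $k=\sqrt m$ changes the output no more, up to $m^{o(1)}$, than a change of random seed can. When $k\ll\sqrt m$, the bias caused by pruning can dominate.

## 6 Conclusion

Over a fixed number of steps, all that an infinitely wide network retains of an i.i.d. initial matrix is its Lévy–Khintchine triple. Mean-field limits and μP are two special cases of one family, and both are limits of sparse networks. For saturating activations, any randomness in the limiting row sums prevents collapse.

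Several questions remain open. Our smoothness assumptions exclude ReLU. Without Assumption 2, we treat only clipped SGD and obtain the limit by approximation rather than by an explicit formula. Theorem 4.1 gives no lower bound that is uniform in time, so it does not imply convergence to a global minimum.

# Appendix

## A Notations and classical results

Constants $C$ may change from line to line. A *block* of a system is a mark $z_i$ or an edge variable $\omega_{ij}$. Fix the constants of Assumption 3. Let $\mathfrak S$ be the class of systems, of any width, whose blocks are independent and each satisfy those bounds. The blocks need not be identically distributed. Setting some blocks to zero keeps a system in $\mathfrak S$.

A family of random variables $Y$ is *tame* if $\mathbb E|Y|^p\le C_{p,\varepsilon}m^\varepsilon$ for all $p,\varepsilon>0$, uniformly over $\mathfrak S$ and over sites. Polynomials in tame variables are tame. So is a maximum of $m$ tame variables, because $\mathbb E\max_i|Y_i|^p\le(\sum_i\mathbb E|Y_i|^{pp'})^{1/p'}$ for every $p'\ge1$.

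We use the following standard facts. For the first two, see Boucheron et al. (2013). For the last two, see Kallenberg (2002, Chapter 15) and Sato (1999, Theorem 8.7).

**(A1) Rosenthal's inequality.** For independent centered $Y_j$ and $p\ge2$,
$$\mathbb E\Big|\sum_jY_j\Big|^p\le C\sum_j\mathbb E|Y_j|^p+C\Big(\sum_j\mathbb EY_j^2\Big)^{p/2}.$$

**(A2) Efron–Stein inequality.** If $F$ is a function of independent blocks and $F_B$ does not depend on block $B$, then $\operatorname{Var}F\le\sum_B\mathbb E(F-F_B)^2$.

**(A3) Triangular arrays.** Let $\lambda$ be infinitely divisible, with characteristic function $e^\Psi$ and Lévy measure $\nu$. Then $\mu_m^{*m}\to\lambda$ if and only if $m\int(e^{i\theta\cdot\omega}-1)\,d\mu_m\to\Psi(\theta)$ for all $\theta$. In that case, for every $R>0$ with $\nu(|\omega|=R)=0$, one has $m\mu_m\to\nu$ weakly on $\{|\omega|>R\}$. Moreover, $m\int_{|\omega|\le R}\omega\,d\mu_m$ and $m\int_{|\omega|\le R}|\omega|^2d\mu_m$ are bounded.

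**(A4) Generators.** To an infinitely divisible law with mean $b$ and triple $(b,V,\nu)$, associate
$$\mathcal Lg=b\cdot\nabla g(0)+\tfrac12\operatorname{tr}\big(V\nabla^2g(0)\big)+\int\big(g(\omega)-g(0)-\omega\cdot\nabla g(0)\big)\,d\nu.$$
If such laws satisfy $\lambda_m\to\lambda$ weakly, then $\mathcal L_mg\to\mathcal Lg$ for every bounded $C^2$ function $g$.

## B A priori bounds

In Appendices B to E, the program is polynomially smooth.

**Lemma B.1 (Norms and coordinates are tame).** *The variables $\|A^r\|_{\rm op}$ and $\|h^r\|_\infty$ are tame.*

*Proof.* Expand $\mathbb E\operatorname{tr}(A^r(A^r)^\top)^p$ over closed walks of length $2p$. A walk that visits $v$ sites uses at least $v-1$ distinct unordered pairs. Distinct pairs are independent. Each contributes a factor at most $C/m$ in absolute value: a mean if it is used once, and a moment of order at least two otherwise. There are at most $Cm^v$ such walks. Hence $\mathbb E\|A^r\|_{\rm op}^{2p}\le Cm$ for every $p$, which gives tameness.

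Fix a site $o$. Denote by a bar the system in which all edges at $o$ are set to zero. We prove by induction on $r$ that $\|h^r\|_\infty$ and $\|h^r-\bar h^r\|_2$ are tame.

Assume this for all $s<r$. The barred system belongs to $\mathfrak S$, so $\|x^r\|_\infty$ and $\|\bar x^r\|_\infty$ are tame. By the mean value theorem applied to $\phi_r$ in each coordinate, $\|x^r-\bar x^r\|_2$ is tame. The matrix $A^r-\bar A^r$ is supported on row $o$ and column $o$. Therefore

$$\|h^r-\bar h^r\|_2\le\|A^r\|_{\rm op}\big(\|x^r-\bar x^r\|_2+|\bar x^r_o|\big)+\Big|\sum_jA^r_{oj}\bar x^r_j\Big|.$$

The vector $\bar x^r$ is independent of the edges at $o$. By (A1) and Assumption 3, the conditional $L^p$ norm of the last sum is at most $C\|\bar x^r\|_\infty$. So the left-hand side is tame.

Since $\bar h^r_o=0$, the variable $h^r_o$ is tame, uniformly in $o$. Taking the maximum over $o$ completes the induction. ∎

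**Lemma B.2 (Influence of one block).** *Let $F_B(\zeta)$ be the value of $F$ when block $B$ is set to $\zeta$. There is a tame variable $K\ge2$, independent of that block, such that*

$$|\partial^\gamma F_B(\zeta)|\le\frac{(K(1+|\zeta|))^C}{m}\qquad\text{for all }\zeta\text{ and }1\le|\gamma|\le4.$$

*Proof.* Append to the program its own backward pass. For $r=n,\dots,1$, set

$$\tilde x^r_i=\partial_{h^r}\psi(z_i,h_i)+\sum_{s>r}\tilde h^s_i\,\partial_{h^r}\phi_s(z_i,h_i),\qquad\tilde h^r=(A^r)^\top\tilde x^r.$$

This gives a polynomially smooth program of length $2n$, on a system that satisfies the moment bounds with larger constants. By the chain rule,

$$m\frac{\partial F}{\partial A^r_{ij}}=\tilde x^r_i\,x^r_j,\qquad m\nabla_{z_i}F=\nabla_z\psi(z_i,h_i)+\sum_s\tilde h^s_i\,\nabla_z\phi_s(z_i,h_i). \tag{B.1}$$

In the rest of the proof, $x^r$, $h^r$ and $A^r$, for $r\le2n$, refer to the extended program. Set

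$$K=2+\max_i|z_i|+\max_r\|A^r\|_{\rm op}+\max_r\|h^r\|_\infty,$$

evaluated at $\zeta=0$. This variable is independent of the block, and it is tame by Lemma B.1. Let $\Lambda$ denote any quantity of the form $(K(1+|\zeta|))^C$. We claim that

$$\|h^r(\zeta)-h^r(0)\|_2\le\Lambda,\qquad\|\partial^\gamma h^r(\zeta)\|_2\le\Lambda\quad(1\le|\gamma|\le3). \tag{B.2}$$

Assume (B.2) for $s<r$. Then the arguments of $\phi_r$ are bounded by $\Lambda$ at every site, and so are $\phi_r$ and its derivatives of order at most three. At most one mark depends on $\zeta$. The chain rule and the inequality $\|u\odot v\|_2\le\|u\|_2\|v\|_2$ now give (B.2) for $x^r$, together with $\|x^r(\zeta)\|_\infty\le\Lambda$.

Next, $A^r(\zeta)-A^r(0)$ is linear in $\zeta$ and has at most two non-zero entries. Applying Leibniz's rule to $h^r=A^rx^r$ proves (B.2) for $h^r$.

The right-hand sides of (B.1) are polynomially smooth functions of the marks and of the coordinates of the $h^r$ at one or two sites. Differentiate them up to three times and apply (B.2). ∎

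## C Proof of the finite-width comparison: Theorem 3.3

**Variance.** Apply (A2) with $F_B=F_B(0)$. By Lemma B.2, a block with random value $\zeta$ contributes at most

$$m^{-2}\,\mathbb EK^{2C}\;\mathbb E\big[|\zeta|^2(1+|\zeta|)^{2C}\big].$$

This is $O(m^{-3+\varepsilon})$ for each edge and $O(m^{-2+\varepsilon})$ for each mark. There are fewer than $m^2$ edges and there are $m$ marks, so the sum is $O(m^{-1+\varepsilon})$.

**Mean.** Change the laws of the blocks one at a time. All intermediate systems belong to $\mathfrak S$. When block $B$ is changed, the expectation moves by the difference between the integrals of

$$g(\zeta)=\mathbb E[F_B(\zeta)-F_B(0)]$$

against the two laws. By Lemma B.2, the derivatives of $g$ of orders $0$ to $4$ are at most $Cm^{-1+\varepsilon}(1+|\zeta|)^{C'}$, where $C'$ does not depend on $\varepsilon$.

Multiply $g$ by a smooth cutoff equal to $1$ on $\{|\zeta|\le m^\varepsilon\}$ and to $0$ on $\{|\zeta|\ge2m^\varepsilon\}$. By the moment bounds, each integral changes by $O(m^{-3})$. The truncated function has derivatives of orders $0$ to $4$ bounded by $Cm^{-1+(C'+1)\varepsilon}$.

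An edge therefore contributes this bound times $D_m(\mu,\mu')/m$, and a mark contributes it times $C\,\mathcal W_1(\rho,\rho')$. Sum over the blocks and rename $\varepsilon$. ∎

## D The limit equations

**Proposition D.1 (Continuity in the triple).** *Definition 3.1 is well posed. Suppose that $(\lambda_m,\rho_m)\to(\lambda,\rho)$ weakly, where the $\lambda_m$ are infinitely divisible. Suppose also that $b_m$, $V_m$, $\int|\omega|^pd\nu_m$ and $\int|z|^pd\rho_m$ are bounded for each $p\ge2$. Then the corresponding variables $(z,H(X(0)))$ converge in law, and their moments of each order are bounded.*

*Proof.* For a $C^3$ function $X$ on $\mathbb R^n$, set

$$\|X\|_\kappa=\sup_u\,(1+|u|)^{-\kappa}\max_{|\gamma|\le3}|\partial^\gamma X(u)|.$$

Call a sequence of random functions *good* if two conditions hold:

- it converges in law, for the topology of locally uniform convergence, to its counterpart for $(\lambda,\rho)$;
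- for some $\kappa$, each moment of its norm $\|\cdot\|_\kappa$ is bounded in $m$ and finite in the limit.

The constant function $X^1=\phi_1(z)$ is good. Assume that $X^{\le r}$ is good. We show that $H^{\le r}$ and $X^{\le r+1}$ are good. Below, only coordinates up to $r$ are used.

*Moments of $H$.* In (3.4), the deterministic coefficients and the covariance of $G$ are bounded. The compensated integral in $H^s$ is centered. Its cumulant of order $p\ge2$ is $\mathbb E[X^s(0)^p]\int(\alpha^s)^pd\nu_m$, which is bounded. The last integral has norm $\|\cdot\|_{\kappa+1}$ at most

$$C\int|\omega|^2(1+|\omega|)^{\kappa+2}\,\|\bar X\|_\kappa\,dN.$$

This is a Poisson integral with bounded cumulants of every order. So the series converges absolutely, $H^{\le r}$ is $C^3$, and its norm has bounded moments. By the Arzelà–Ascoli theorem, the laws of $H^{\le r}$ are tight.

*Convergence of $H$.* Fix finitely many points $y_j$ and vectors $\theta_j$, and set

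$$g_m(\alpha,\beta)=\mathbb E\exp\Big(i\sum_j\theta_j\cdot\big(\alpha\odot X(\beta\odot y_j)\big)\Big).$$

Then

$$\mathbb E\exp\Big(i\sum_j\theta_j\cdot H(y_j)\Big)=\exp(\mathcal L_mg_m). \tag{D.1}$$

To check this, expand $g_m$ at $0$. The linear term is $i\sum_j\theta_j\cdot(\alpha\odot\mathbb EX(0))$, which accounts for the drift in (3.4). The quadratic term is

$$i\sum_{j,s,s'}\theta_j^s\,\alpha^s\beta^{s'}\,\mathbb E[\partial_{s'}X^s(0)]\,y_j^{s'}-\frac12\,\mathbb E\Big(\sum_j\theta_j\cdot\big(\alpha\odot X(0)\big)\Big)^2.$$

Contracted with $V_m$, it accounts for the term linear in $y$ and for $G$. The integral against $\nu_m$ is the exponential formula for the two Poisson integrals. This proves (D.1).

By the induction hypothesis, $g_m$ converges pointwise to its counterpart $g$. Its derivatives of order at most three are locally bounded, uniformly in $m$. Hence $g_m\to g$ in $C^2$ on compact sets. Moreover, $|g_m|\le1$ and $\nu_m(|\omega|>R)\le C/R^2$. It follows that $\mathcal L_m(g_m-g)\to0$, and (A4) gives $\mathcal L_mg_m\to\mathcal Lg$. Thus the finite-dimensional laws converge, and $H^{\le r}$ is good.

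*The next response.* By (3.5), $X^{\le r+1}$ is obtained from the independent pair $(z,H^{\le r})$ by finitely many compositions. This map is continuous for locally uniform convergence. By the chain rule, some norm $\|X^{\le r+1}\|_{\kappa'}$ is bounded by a polynomial in $|z|$ and $\|H^{\le r}\|_{\kappa+1}$. So $X^{\le r+1}$ is good.

At the end of the induction, the same composition argument applies to $(z,H(X(0)))$. ∎

Let $\nu$ be a finite measure on $\mathbb R^{2n}$. The *Poisson tree* with parameters $(\nu,\rho)$ is built as follows. Every vertex has an independent mark of law $\rho$. Its children are indexed by the points $(\alpha,\beta)$ of an independent Poisson process of intensity $\nu$. We set $A_{\rm parent,child}=\alpha$ and $A_{\rm child,parent}=\beta$. The tree is locally finite, so the recursion in (3.3) can be run on it.

**Lemma D.2 (The equations are exact on a tree).** *The mark and the variables $h^1,\dots,h^n$ at the root have the law of $(z,H(X(0)))$ for the triple $(\int\omega\,d\nu,\,0,\,\nu)$.*

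*Proof.* For a vertex $j$, run the program on the subtree rooted at $j$, adding $u^r$ to $h^r_j$ at each step. Let $X_j(u)$ be the resulting vector $(x^1_j,\dots,x^n_j)$.

Suppose the root emits $y=(x^1,\dots,x^n)$. The subtree of a child $j$ is affected by the rest of the tree only through the term $\beta^r_jy^r$ in $h^r_j$. Hence that child emits $X_j(\beta_j\odot y)$, and the root receives

$$H(y)=\sum_j\alpha_j\odot X_j(\beta_j\odot y).$$

The $X_j$ are independent copies of the response of the root, and they are independent of the $(\alpha_j,\beta_j)$. This is (3.4) for the stated triple, since the drift cancels the compensator. The response of the root satisfies (3.5) by definition. ∎

## E Proof of the master theorem: Theorem 3.2(i)

By (A1) and Fatou's lemma, $\lambda$ and $\rho$ have all moments. By Theorem 3.3, $\operatorname{Var}F\to0$. It remains to identify $\lim\mathbb EF$.

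**Step 1: a sparse replacement.** Set $\epsilon=m^{-1/(6n+6)}$ and $k=\epsilon^{-3}$. Define

$$b'=m\int_{|\omega|\le\epsilon}\omega\,d\mu_m,\qquad V'=m\int_{|\omega|\le\epsilon}\omega\omega^\top d\mu_m.$$

Then $|b'|\le C_1+C_2/\epsilon$ and $\operatorname{tr}V'\le C_2$. Consider the finite measure

$$\nu'_m=m\mu_m|_{\{|\omega|>\epsilon\}}+k\,\mathrm{Dirac}(b'/k)+k\,\mathcal N(0,V'/k).$$

Its mass $\bar k$ lies between $2k$ and $3k$ for large $m$. Let $\mu'_m=\nu'_m/m+(1-\bar k/m)\,\mathrm{Dirac}(0)$. This law is invariant under the exchange of $\alpha$ and $\beta$, and it has the same mean as $\mu_m$.

For $p\ge2$, the last two terms of $\nu'_m$ have absolute moments of order $p$ equal to $O(\epsilon^{2p-3})$ and $O(k^{1-p/2})$. So $\mu'_m$ satisfies Assumption 3, with constants independent of $m$.

Compare these two terms with the part $m\mu_m|_{\{|\omega|\le\epsilon\}}$ that they replace. The first moments agree. The second moments differ by $b'b'^\top/k=O(\epsilon)$. The absolute third moments are $O(\epsilon)$ on both sides. A second-order Taylor expansion of $g-g(0)$ gives

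$$D_m(\mu_m,\mu'_m)\le C\epsilon. \tag{E.1}$$

Let $F'$ be computed on the system with laws $(\rho_m,\mu'_m)$. Since $\epsilon$ is a negative power of $m$, Theorem 3.3 gives $\mathbb EF-\mathbb EF'\to0$.

**Step 2: coupling with a tree.** By exchangeability, $\mathbb EF'=\mathbb E\psi(z_1,h_1)$ in the sparse system. That system is an Erdős–Rényi graph with edge probability $\bar k/m$, whose edges carry independent labels of law $\nu'_m/\bar k$. The vector $h_1$ is determined by the breadth-first exploration from site $1$ to depth $n$.

We couple this exploration with the Poisson tree with parameters $(\nu'_m,\rho_m)$. Suppose that $j$ sites have been discovered. The current site has a Binomial$(m-j,\bar k/m)$ number of new neighbors. This law is within $(\bar k^2+j\bar k)/m$ of Poisson$(\bar k)$ in total variation. The probability of an additional edge to a discovered site is at most $j\bar k/m$.

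Let $S$ be the size of the tree up to depth $n$, so that $\mathbb ES^2\le C\bar k^{2n}$. The coupling fails with probability at most

$$\frac{\mathbb E[S(\bar k^2+2S\bar k)]}{m}\le\frac{C\bar k^{2n+1}}{m}\le Cm^{-1/(2n+2)}.$$

The variable $\psi(z_1,h_1)$ is tame by Lemma B.1. Its counterpart on the tree has bounded second moment, by Lemma D.2 and the moment bounds of Proposition D.1. By the Cauchy–Schwarz inequality, the two expectations differ by $o(1)$.

**Step 3: the limit of the trees.** Apply (E.1) to constant multiples of $\cos(\theta\cdot\omega)$ and $\sin(\theta\cdot\omega)$. Together with (A3), this shows that the compound Poisson laws with intensities $\nu'_m$ converge to $\lambda$. By Lemma D.2 and Proposition D.1, the expectation on the tree converges to $\mathbb E\psi(z,H(X(0)))$. ∎

## F Removing the moment assumption: Theorem 3.2(ii)

Let $A^r_R$ be the matrix $A^r$ after all edges with $|\omega_{ij}|>R$ have been set to zero. We only use radii such that $\nu(|\omega|=R)=0$.

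**Lemma F.1 (An $L^2$ to $L^1$ bound).** *There are random variables $N_R$, with $\sup_m\mathbb EN_R<\infty$, such that $\frac1m\|A^r_Rx\|_1\le N_R\|x\|_2/\sqrt m$ for all $x$ and $r$.*

*Proof.* By (A3), the entries of $A^r_R$ have mean $O(1/m)$ and variance at most $v/m$ for some constant $v$. The matrix of means has bounded operator norm. The centered matrix is the sum of two triangular matrices, each with independent entries.

Let $B$ be one of them, with rows $B_i$, and let $e_i$ be independent uniform signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{\|x\|_2\le1}\sum_i|B_i\cdot x|\le\sup_{\|x\|_2\le1}\sum_i\mathbb E|B_i\cdot x|+4\,\mathbb E\Big\|\sum_ie_iB_i\Big\|_2\le5\sqrt{mv}.\qquad∎$$

*Proof of Theorem 3.2(ii).* Choose radii $R_j\uparrow\infty$. Choose smooth compactly supported functions $\phi_{r,j}$ that converge to $\phi_r$ locally uniformly and satisfy $|\phi_{r,j}|\le|\phi_r|+1$. Let $x^{r,j}$ and $h^{r,j}$ be computed with these functions and with the matrices $A^r_{R_j}$.

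Fix a smooth compactly supported $\psi$, and let $F^{(j)}$ be the corresponding average. Projecting the marks onto a large enough ball does not change $F^{(j)}$. By (A3), the truncated edge laws satisfy Assumption 3, and their convolution powers converge to a law determined by $\lambda$ and $R_j$. By part (i), $F^{(j)}$ converges to a constant $c_j$. This constant depends on the system only through $\lambda$ and $\rho$.

Let $\vartheta_R$ be the fraction of sites incident to an edge with $|\omega|>R$. Then $\limsup_m\mathbb E\vartheta_R\le\nu(|\omega|>R)$, which tends to $0$ as $R\to\infty$. At all other sites, the rows of $A^r$, $A^r_{R_j}$ and $A^r_R$ coincide as soon as $R_j\ge R$. By Lemma F.1,

$$\frac1m\#\{i:|h^r_i|>M\}\le\vartheta_R+\frac{N_R\|x^r\|_2}{M\sqrt m}, \tag{F.1}$$

$$\frac1m\sum_i\min\big(1,|h^r_i-h^{r,j}_i|\big)\le\vartheta_R+\frac{N_R\|x^r-x^{r,j}\|_2}{\sqrt m}. \tag{F.2}$$

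Since $|x^r_i|\le\Phi(z_i)$, inequality (F.1) and exchangeability show that $h^r_1$ is tight.

We now show by induction that $h^r_1-h^{r,j}_1\to0$ in probability, as $m\to\infty$ and then $j\to\infty$. Assume this for $s<r$. Tightness and locally uniform convergence give $x^r_1-x^{r,j}_1\to0$ in probability. By uniform integrability the convergence holds in $L^2$, so $\mathbb E\|x^r-x^{r,j}\|_2^2/m\to0$. Apply (F.2) and let $R\to\infty$ to obtain the claim for $r$.

Consequently, $\lim_j\limsup_m\mathbb E|F-F^{(j)}|=0$. So $(c_j)$ is a Cauchy sequence and $F\to\lim_jc_j$ in probability. This holds for every smooth compactly supported $\psi$. Tightness turns it into weak convergence of the empirical laws. ∎

## G Proof of the classification: Theorem 3.1

Let $S^l=J/m$. For the pruned network, let $S^l=M^l/k$ instead. Summing the updates gives, for every intermediate $l$,

$$\begin{aligned}h^l_\tau&=W^l(0)x^{l-1}_\tau-\eta\sum_{s<t}\chi_s\,\delta^l_s\odot S^l(x^{l-1}_s\odot x^{l-1}_\tau),\\q^{l-1}_\tau&=W^l(0)^\top\delta^l_\tau-\eta\sum_{s<t}\chi_s\,x^{l-1}_s\odot(S^l)^\top(\delta^l_s\odot\delta^l_\tau).\end{aligned}\tag{G.1}$$

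Likewise,

$$h^1_\tau=W^1(0)\xi-\eta\sum_{s<t}\chi_s(\xi_s^\top\xi)\,\delta^1_s,\qquad q^L_\tau=a(0)-\eta\sum_{s<t}\chi_s\,x^L_s.$$

Every coordinate of $\frac Jm(a(0)\odot x^L_\tau)-\eta\sum_{s<t}\chi_s\frac Jm(x^L_s\odot x^L_\tau)$ equals $f_t(\xi)$.

Training is therefore a program of the form (3.3). At each step $t$, it performs all forward passes and then all backward passes. Its matrices are the off-diagonal parts of $W^l(0)$, $S^l$, $J/m$ and their transposes. The mark $z_i$ contains row $i$ of $W^1(0)$, the entry $a_i(0)$, and the $i$-th diagonal entries of these matrices. The diagonal entries tend to $0$ in probability.

When $S^l=J/m$, each coordinate of $\omega_{ij}$ is either $1/m$ or one of the independent entries $W^l_{ij}(0)$, $W^l_{ji}(0)$. Hence $\mu_m^{*m}$ converges to a law $\lambda$ determined by the triples.

**Part (i).** Assumption 3 holds, so Theorem 3.2(i) applies. We now read (3.1) and (3.2) off Definition 3.1.

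A product with $J/m$ has drift $1$ and no other component, so it becomes the constant $\mathbb EX^r(0)$.

Let $I_l$ be the set of program steps that multiply by $W^l(0)$, and $I'_l$ the set of those that multiply by its transpose. The entry $W^l_{ij}(0)$ occupies the coordinates $\alpha^r$ for $r\in I_l$ and $\beta^r$ for $r\in I'_l$. The entry $W^l_{ji}(0)$ occupies the same coordinates with $I_l$ and $I'_l$ exchanged.

These entries are independent. So the functions $P^l=(H^r)_{r\in I_l}$ and $Q^{l-1}=(H^r)_{r\in I'_l}$ are independent of each other and across layers. The first depends only on $(y^r)_{r\in I'_l}=\delta^l$, and the second only on $(y^r)_{r\in I_l}=x^{l-1}$. Formula (3.4) then becomes (3.2), and (G.1) becomes (3.1).

**Part (ii).** Every vector that is multiplied by a matrix is bounded at site $i$ by $C(1+|a_i(0)|)$. So Theorem 3.2(ii) applies. The variables of neuron $i$ are continuous functions of $(z_i,h_i)$, which gives the convergence of the averages. The output is such a function too, and it takes the same value at all sites. It therefore converges in probability to a constant. ∎

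## H Proof of the collapse dichotomy: Theorem 4.1

We work with (3.1) and (3.2), and use the sup norm on vectors indexed by passes.

If layer $l$ is a pure drift, then $P^l$ is deterministic. Hence $x^l_0(\xi)$ is deterministic and $\Gamma^l_0$ has rank at most one. This shows that (b) implies (a). If layer $l+1$ is also a pure drift, then $Q^l$ is deterministic, and so is the whole solution of (3.1). This proves the last statement.

From now on, assume (a). For each intermediate $l$, we write $P^l$ as a *main term* plus an independent continuous random function $R$.

- If $V_l>0$, the main term is $\sqrt{V_l}\,G$. The support of $G$ is the linear span of the support of $X^{l-1}(0)$.

- Otherwise $\nu_l\ne0$. Fix a compact interval $I$ with $0\notin I$ and $\nu_l(I)>0$. Let $\varsigma$ be the sign of its elements, and let $w_-\le w_+$ be their extreme absolute values. Given a set $\mathcal A$ of response functions of positive probability, the main term is $\sum_{j\le N}w_jX_j(w_j\delta)$, summed over the Poisson points in $I\times\mathcal A$. Every value of $N$ has positive probability.

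The function $Q^{l-1}$ splits in the same way.

**Step 1: sign patterns lie in the support.** Let $e\in\mathbb R^d$ be orthogonal to no input, and set $\pi_\tau=\operatorname{sign}(e^\top\xi)$ for $\tau=(t,\xi)$. We show by induction on $l$ that every such $\pi$ lies in the support of $(x^l_\tau)_\tau$. The set of these patterns is invariant under $\pi\mapsto-\pi$.

Since $|x|\le1$, there is a constant $M$ such that $|q|\le M$ on an event of positive probability that depends only on $Q^l$. On this event $|\delta_\tau|\le M\sigma'(h_\tau)$, so $\delta$ stays in a fixed bounded set. With positive probability, $R$ is also bounded on that set by a fixed constant.

We thus obtain an event of positive probability, independent of the main term, on which $h$ differs from the main term by at most a fixed constant. For $l=1$ the same holds with main term $U^\top\xi$. We work on this event and distinguish three cases.

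*First layer.* For every $\theta>0$, the vector $U$ is within distance $1$ of $\theta e$ with positive probability. As $\theta\to\infty$, this forces $x\to\pi$.

*Gaussian part.* By the induction hypothesis, $\theta\pi$ lies in the support of $G$ for every $\theta$. We conclude in the same way.

*Jumps.* Let $\mathcal A$ be the set of functions $X$ such that $\varsigma\pi_\tau X_\tau(v)\ge\frac12$ for all $\tau$ and all $|v|\le\kappa$. By the induction hypothesis and continuity, $\mathcal A$ has positive probability for some $\kappa>0$.

Fix a large value of $N$ and argue by induction on $t$. Suppose that $|\delta_{\tau'}|\le\kappa/w_+$ for all passes $\tau'$ before step $t$. For $\tau=(t,\xi)$, the function $X_\tau$ depends only on those coordinates. Therefore

$$\pi_\tau h_\tau\ge Nw_-/2-C.$$

For $N$ large this gives $|\delta_\tau|\le M\sigma'(h_\tau)\le\kappa/w_+$, which continues the induction. The displayed bound thus holds for all $\tau$, and $x\to\pi$ as $N\to\infty$.

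**Step 2: the patterns span.** Fix $\xi\in\Xi$. No other input is a multiple of $\xi$, so some vector $e_0$ is orthogonal to $\xi$ and to no other input. For small $\theta>0$, the patterns of $e_0+\theta\xi$ and $e_0-\theta\xi$ differ only at $\xi$. Hence the patterns span $\mathbb R^\Xi$. By Step 1, the support of $(x^l_t(\xi))_{\xi\in\Xi}$ lies in no proper subspace. This proves (b).

**Step 3: the backward signal does not vanish.** We show by descending induction on $l$ that, for either sign, the following event has positive probability: $Y^l_\tau(u)$ has that sign for all $\tau$ and all $u$.

Take the positive sign, the other being symmetric. We have $\sigma'>0$, and $|x|\le1$ whatever $u$ is. So it suffices to make all coordinates of $Q^l(x)$ arbitrarily large, uniformly over $|x|\le1$, with positive probability.

For $l=L$, take $a$ large. For $l<L$, split $Q^l$ using the triple of layer $l+1$, and restrict to an event on which the remainder is bounded over $|x|\le1$.

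- In the Gaussian case, the support of $G$ contains a vector with positive coordinates, by the induction hypothesis. It also contains all multiples of that vector.

- In the jump case, let $\mathcal A$ be the set of functions $Y$ such that $\varsigma Y_\tau(u)\ge\kappa$ for all $\tau$ and all $|u|\le w_+$. By the induction hypothesis and compactness, it has positive probability for some $\kappa>0$. The main term is then at least $Nw_-\kappa$.

This completes the induction. In particular, $\mathbb E[\delta^l_t(\xi)^2]>0$.

Finally, $\Gamma^{l-1}_t\succeq cI$ for some $c>0$. By the Schur product theorem, the tangent kernel of layer $l$ is at least $c\operatorname{diag}(\mathbb E[\delta^l_t(\xi)^2])$, which is positive definite. ∎

## I Proof of the pruning threshold: Theorem 5.1

By (G.1), all values of $k$ give the same program. Let $\mu_{m,k}$ and $\rho_{m,k}$ be the edge and mark laws. The coordinates of $\omega$ are copies of the constant $1/m$ and of independent pairs distributed as $(W,S)=(MZ/\sqrt k,\,M/k)$. For integers $p,p'\ge0$ with $p+p'\ge1$,

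$$m\,\mathbb E[W^pS^{p'}]=k^{1-p/2-p'}\,\mathbb EZ^p,$$

and the same identity holds with absolute values. Hence Assumption 3 holds uniformly in $1\le k\le m$.

Consider $m$ times the moments of $\omega$ of order at most three. For one pair, $m\,\mathbb ES=m\,\mathbb EW^2=1$, the moments that are odd in $W$ vanish, and the others are at most $1/k$. The constant coordinate has $m\cdot\frac1m=1$. Every remaining monomial contributes $O(1/m)$. Also $m\,\mathbb E|\omega|^4\le C/k$. A third-order Taylor expansion gives

$$D_m(\mu_{m,k},\mu_{m,m})\le C/k.$$

The marks differ only through the diagonal entries, so $\mathcal W_1(\rho_{m,k},\rho_{m,m})\le C/\sqrt m$.

**(i)** If $k\to\infty$, then by (A3) the laws $\mu_{m,k}^{*m}$ and $\mu_{m,m}^{*m}$ have the same limit. Apply Theorem 3.2(i).

**(ii)** The $L^2$ distance is at most the difference of the means plus the two standard deviations. Apply Theorem 3.3.

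**(iii)** Write $w=W^1(0)$, $W=W^2(0)$, $S=S^2$ and $a=a(0)$. Then $f_0=a^\top Ww/m$ is centered and has variance $1/m$. Since $\chi_0=-1$,

$$f_1=\frac1m(a+\eta Ww)^\top\big(W+\eta\,S\odot aw^\top\big)(w+\eta W^\top a).$$

The terms of orders $0$ and $2$ in $\eta$ are odd in $a$, so they have mean zero. Each of the three terms of order $1$ has mean $\eta$. In the term of order $3$, averaging over $a$ and $w$ leaves

$$\frac{\eta^3}{m}\sum_{i,j}\mathbb E[S_{ij}W_{ij}^2]=\frac{\eta^3}{k}.\qquad∎$$
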